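# Optimal Covariance-Blind Implicit Bias in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal convex potential for interpolation found by Varma and Hassibi is tuned to the variance of each feature. The potentials commonly used in mirror descent treat all coordinates alike. We ask which of these is best, and answer the question for independent Gaussian features whose variances decay like $i^{-a}$ with $a>1$. If the noise variance is $\sigma^2$ and $a>2-2/p$, the generalization error of the minimum $\ell_p$-norm interpolator converges to $(a-1+2/p)\sigma^2$ for every signal of finite power. Larger $p$ is therefore better. For $a>2$, the errors of all symmetric convex potentials lie asymptotically between $(a-1)\sigma^2$ and $(a+1)\sigma^2$, even if the potential is non-separable or chosen after seeing the data. The fixed potential $\sum_i\cosh\beta_i$ attains the optimal value $\max\{1,a-1\}\sigma^2$ for every decay exponent, noise level and signal. For $1<a<2$, where gradient descent is inconsistent, it attains the minimax rate over bounded signals up to a logarithmic factor, given enough features.

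## 1 Introduction

A linear model with more parameters $n$ than training points $m$ can fit its data in many ways, and the training algorithm decides among them. Mirror descent with a strictly convex, differentiable potential $\Psi$, started at the minimizer of $\Psi$, selects

$$\hat\beta\in\arg\min_{\beta\in\mathbb R^n}\Psi(\beta)\quad\text{s.t.}\quad X\beta=y \tag{1}$$

(Gunasekar et al., 2018; Azizan and Hassibi, 2019). Varma and Hassibi (2025) derived a lower bound on the error of (1) for potentials $\sum_i\psi(\beta_i,\Sigma_{ii})$, and attained it under a log-concavity condition. Their optimal potential depends on the prior, the noise level and the feature variances $\Sigma_{ii}$.

They were motivated by an experiment of Azizan et al. (2021), in which a network trained with the $\ell_1$ potential did worse than with $\ell_2$, and $\ell_{10}$ did best. None of these potentials uses the covariance. Varma and Hassibi note that their analysis covers such potentials, but they do not optimize over this smaller class for anisotropic data. Their isotropic examples also do not favor very large exponents: $\ell_\infty$ loses to $\ell_2$ even when the signal has entries $\pm1$. This leads to our question:

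> *Which implicit bias generalizes best among those that treat all coordinates alike?*

We answer it when the feature variances follow a power law, a standard model for strongly anisotropic data. The answer does not depend on the signal, and it ranks $\ell_1$, $\ell_2$ and $\ell_{10}$ as the experiment does. A rapidly growing potential keeps the weights of strong features from becoming large. More of the noise is then fitted by weak features, where it does less harm.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $H$ for a standard Gaussian variable, and $\xrightarrow{P}$ for convergence in probability as $m\to\infty$. For a convex function $\psi$, we write $\partial\psi$ for its subdifferential and $\psi'$ for its right derivative. Positive constants $c,C$ do not depend on $m$ and may change between lines. We use $1/\infty=0$.

## 2 Problem Setup

We observe $y_j=x_j^T\beta^*+z_j$ for $j=1,\dots,m$, and $X$ is the matrix with rows $x_j^T$.

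**Assumption 1** (Over-parameterization). The dimension $n=n(m)$ is finite and $n/m\to\infty$, at any speed.

**Assumption 2** (Gaussian features and noise). The $x_j\sim\mathcal N(0,\Lambda^2)$ and $z_j\sim\mathcal N(0,\sigma^2)$ are independent. Here $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_n)$, and $\sigma>0$ is fixed.

**Assumption 3** (Spectrum and signal). The $\Lambda_i$ and $\beta_i^*$ are the first $n$ terms of fixed sequences, with $\Lambda_1\ge\Lambda_2\ge\dots>0$ and $\sum_{i\ge1}(\Lambda_i\beta_i^*)^2<\infty$. For some $a>1$,
$$\Lambda_{\lceil sm\rceil}^2/\Lambda_m^2\to s^{-a}\quad\text{for every } s>0 .$$

The main example is $\Lambda_i^2=i^{-a}$. The signal may be sparse. It may also be drawn i.i.d. from any prior with a finite second moment, in which case Assumption 3 holds almost surely. The generalization error is
$$r(\beta)=\sigma^2+\|\Lambda(\beta-\beta^*)\|^2 .$$
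Varma and Hassibi also assume a diagonal covariance. They keep $m/n$ fixed, whereas we fix the spectrum and let $m/n\to0$.

We consider two classes of covariance-blind potentials.

- $\mathcal C_{\rm perm}$ consists of the convex functions $\Psi:\mathbb R^n\to\mathbb R$ that have a unique minimizer and are invariant under permutations of the coordinates.
- $\mathcal C_{\rm sym}$ consists of the members of $\mathcal C_{\rm perm}$ that are also invariant under sign changes of the coordinates. We call these *symmetric*.

Neither class requires separability. If (1) has several solutions, our statements apply to all of them.

### 2.1 Contributions

- **Sharp asymptotics.** A separable potential that grows like $|x|^p$, and is not too flat at the origin, has limiting error $\max\{1,a-1+2/p\}\sigma^2$ (Theorem 3.2).
- **Fundamental limits.** For $a>2$, no potential in $\mathcal C_{\rm perm}$ beats $(a-1)\sigma^2$, and none in $\mathcal C_{\rm sym}$ does worse than $(a+1)\sigma^2$. Under a mild bound on $n$, this holds simultaneously over $\mathcal C_{\rm sym}$ (Theorem 3.4).
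- **Optimal implicit bias.** The potential $\sum_i\cosh\beta_i$ is optimal for every $a>1$ without tuning (Corollary 3.5). For $a<2$ it is nearly minimax among all estimators (Theorem 3.6).

### 2.2 Related Work

For the $\ell_2$ potential, Bartlett et al. (2020) showed that decay exponents $a>1$ rule out consistency. Mallinar et al. (2022) identified the limit $a\sigma^2$ and called the phenomenon tempered overfitting. Cheng and Montanari (2024) proved the underlying ridge formulas beyond the proportional regime. The $\ell_2$ case of Theorem 3.2 is thus known.

For other norms, Koehler et al. (2021) gave sufficient conditions for consistency. More recent risk bounds include those of Donhauser et al. (2022), Kur and Pathak (2026), Barzilai and Shamir (2026) and Adamczak et al. (2026). The last of these treats power-law profiles. The series $\sum_i\Lambda_i^{p/(p-1)}$, whose critical exponent is $a=2-2/p$, already governs that example, so we claim no novelty for this threshold. Exact non-Euclidean errors are available in the proportional regime, as solutions of fixed-point equations (Li and Wei, 2021; Varma and Hassibi, 2025). To our knowledge, the tempered limit under power-law decay was not known for any $p\ne2$, and neither was the optimum over covariance-blind potentials.

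Amari et al. (2021), Wu and Xu (2020) and Oravkin and Rebeschini (2021) optimize quadratic biases using the covariance. Celentano and Montanari (2022) prove lower bounds over convex penalties in the proportional regime.

Our reduction to an auxiliary problem is a form of Gordon's (1988) method, with the converse for convex sets developed by Stojnic (2013), Amelunxen et al. (2014) and Thrampoulidis et al. (2015). That symmetric penalties act like separable ones was shown for the sequence model by Celentano (2021). Rounding coordinates to geometric levels is a standard device for symmetric norms; see Błasiok et al. (2017).

## 3 Main Results

We begin with an identity for a scalar model, from which the limits and bounds follow. All proofs are in the appendices.

### 3.1 A Scaling Identity

Let $\phi:\mathbb R\to[0,\infty]$ be closed and convex with $\min\phi=0$. The scalar model describes a feature of index about $sm$. With $L=s^{-a/2}$, put
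$$b=\arg\min_x\Big\{\tfrac12(H-Lx)^2+\phi(x)\Big\},\qquad \Theta=Lb,\qquad g=L(H-\Theta)\in\partial\phi(b).$$
Define
$$D=\int_0^\infty\mathbb E[H\Theta]\,ds,\qquad Q=\int_0^\infty\mathbb E[\Theta^2]\,ds,\qquad P=\int_0^\infty\mathbb E[\phi(b)]\,ds. \tag{2}$$
The first integrand is nonnegative because $\Theta$ is nondecreasing in $H$.

**Proposition 3.1** (Scaling identity). *Suppose that $D,Q<\infty$. Then $(a-1)Q\ge(a-2)D$. If $\phi$ is even, then*
$$D=(a-1)(D-Q)+2P,\qquad 0\le P\le D-Q=\int_0^\infty\mathbb E[bg]\,ds. \tag{3}$$

In the tempered cases, the two equations of Varma and Hassibi become $D=1$ and $Q=1-\sigma^2/r$, where $\phi$ is a rescaled limit of the potential. By (3), there is no need to solve them:
$$\frac r{\sigma^2}=a-1+2\,\frac{\int\mathbb E[\phi(b)]\,ds}{\int\mathbb E[bg]\,ds}.$$
The ratio lies in $[0,1]$ by convexity, and equals $1/p$ when $\phi$ is homogeneous of degree $p$.

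### 3.2 Precise Asymptotics

**Assumption 4** (Scalar potential). The fixed function $\psi:\mathbb R\to[0,\infty)$ is even, convex and vanishes only at $0$. Moreover:

1. It has a *growth exponent* $p\in[1,\infty]$. That is, $\psi'(tx)/\psi'(x)\to t^{p-1}$ as $x\to\infty$, for every $t>1$.
2. For some $p_0\in[2,\infty)$ with $2-2/p_0<a$, we have $\psi'(x)\ge cx^{p_0-1}$ on $(0,1]$.

The value $p_0=2$ is always allowed. Part 2 keeps the very weak features from absorbing the signal.

**Theorem 3.2** (Generalization error). *Let Assumptions 1–4 hold and $\Psi(\beta)=\sum_i\psi(\beta_i)$. Then*
$$r(\hat\beta)\xrightarrow{P}\sigma^2\max\Big\{1,\;a-1+\frac2p\Big\}.$$
*If $a>2$, the same limit holds for $\Psi=\|\cdot\|_\infty$ with $p=\infty$.*

For finite $p$, taking $\psi(x)=|x|^p$ and $p_0=\max\{p,2\}$ gives the following.

**Corollary 3.3** ($\ell_p$ norms). *Let Assumptions 1–3 hold, $1\le p\le\infty$ and $a>2-2/p$. The error of the minimum $\ell_p$-norm interpolator converges in probability to $(a-1+2/p)\sigma^2$.*

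### 3.3 Fundamental Limits

**Theorem 3.4** (Range of the error). *Let Assumptions 1–3 hold with $a>2$, and fix $\varepsilon>0$.*

1. *Let $\Psi_m\in\mathcal C_{\rm perm}$ be any deterministic sequence. With probability tending to one,*
$$r(\hat\beta)\ge(a-1)\sigma^2-\varepsilon .$$
2. *Suppose that $\log n=o(\sqrt m)$. On an event of probability tending to one, every solution of (1), for every $\Psi\in\mathcal C_{\rm sym}$, satisfies*
$$(a-1)\sigma^2-\varepsilon\le r(\hat\beta)\le(a+1)\sigma^2+\varepsilon .$$

Both endpoints are sharp, by Corollary 3.3 with $p=\infty$ and $p=1$. In part 1 the potential may be designed with knowledge of $m$, $\sigma$, the spectrum and the signal. In part 2 it may also depend on the training data, so no method of tuning a symmetric potential can cross the lower bound.

The bound is a consequence of treating the coordinates alike. A learner who uses the covariance can fit the noise at a cost of order $m/n$ (Muthukumar et al., 2020).

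### 3.4 Optimal Implicit Bias

Define
$$\Psi_*(\beta)=\sum_{i=1}^n(\cosh\beta_i-1).$$
Its mirror map is the coordinatewise $\sinh$. Assumption 4 holds with $p=\infty$ and $p_0=2$. Since $r\ge\sigma^2$ always, Theorems 3.2 and 3.4 give the answer to our question.

**Corollary 3.5** (Optimal $\Psi$). *Under Assumptions 1–3, the potential $\Psi_*$ has limiting error $\max\{1,a-1\}\sigma^2$. No deterministic sequence in $\mathcal C_{\rm perm}$ has a smaller limiting error. In particular, some such sequence is consistent if and only if $a\le2$.*

For $a<2$ we also obtain a rate.

**Theorem 3.6** (Rate of $\Psi_*$). *Let Assumption 2 hold with $\Lambda_i^2=i^{-a}$, where $1<a<2$, and let $n\ge m^{1/(2-a)}$. For each $M>0$ there is $C=C(a,\sigma,M)$ such that the solution of (1) for $\Psi_*$ satisfies*
$$r(\hat\beta)-\sigma^2\le C(\log m)^{2/a}\,m^{-(a-1)/a}$$
*with probability tending to one, uniformly over $\|\beta^*\|_\infty\le M$.*

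**Remark 3.7** (Minimax rate). The power of $m$ is the classical minimax rate for this class. To see the lower bound, take $\beta_i^*=\pm c/(\sqrt m\Lambda_i)$ for $i\le k=\lfloor m^{1/a}\rfloor$, and zero otherwise. Pairwise Kullback–Leibler divergences are at most $2c^2k/\sigma^2$. For small $c$, the Varshamov–Gilbert bound and Fano's inequality force every estimator to have excess error at least of order $k/m$, with probability at least $1/2$, at one of these signals.

## 4 Special Cases

The table lists limits of $r(\hat\beta)/\sigma^2$. The entries are evaluations of Theorem 3.2, not simulations.

| $\psi(x)$ | $a=3/2$ | $a=2$ | $a=3$ |
|---|---|---|---|
| $\lvert x\rvert$ | $5/2$ | $3$ | $4$ |
| $x^2$ | $3/2$ | $2$ | $3$ |
| $\lvert x\rvert^3$ | $7/6$ | $5/3$ | $8/3$ |
| $x^2+x^{10}$ | $1$ | $6/5$ | $11/5$ |
| $\cosh x-1$ | $1$ | $1$ | $2$ |

**Sparse signals.** The table applies even when $\beta^*$ has one nonzero entry. For isotropic features, sparse signals favor $p$ near $1$ (Donhauser et al., 2022). Under power-law decay the preference is reversed.

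**Hyperbolic entropy.** The potential with $\psi'=\operatorname{arcsinh}$ is, up to scaling, the implicit bias of two-layer diagonal linear networks at a fixed initialization scale (Woodworth et al., 2020). It has $p=1$, so its limiting error is $(a+1)\sigma^2$. For $a>2$ it is therefore a worst symmetric potential, while its convex conjugate $\cosh x-1$ is a best one.

## 5 Deep Neural Networks

Our results give a mechanism by which large exponents can win, as they did in the experiment of Azizan et al. (2021). The mechanism uses label noise and widely varying feature scales, and needs no special structure in the signal. We do not prove that it operates in networks. Our analysis relies on a diagonal covariance, since the potentials are not rotation invariant. It also relies on Gaussianity, which can matter for $\ell_1$ (Barzilai and Shamir, 2026).

## 6 Conclusion

Under power-law decay, the best limiting error of a covariance-blind convex implicit bias is $\max\{1,a-1\}\sigma^2$, and the $\sinh$ mirror map attains it. We leave open correlated features, the rate at $a=2$, and the best covariance-blind potential at a fixed ratio $m/n$.

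## Appendix A. Useful Facts

Throughout the appendices, $\theta_i^*=\Lambda_i\beta_i^*$ and $L_i=\Lambda_i/\Lambda_m$. We fix one i.i.d. standard Gaussian sequence $h_1,h_2,\dots$ and write $h=(h_1,\dots,h_n)$.

### A.1 Gaussian Comparison

A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For a compact set $E$, let $\mathsf w(E)=\mathbb E\max_{x\in E}\langle Z,x\rangle$, where $Z$ is standard Gaussian.

**Proposition A.1** (Gordon, 1988). *Let $A$ be a standard Gaussian matrix, and let $E,F$ be compact sets of unit vectors of the appropriate dimensions. Then*
$$\mathbb E\min_{x\in E}\max_{u\in F}\langle u,Ax\rangle\ge\mathsf w(F)-\mathsf w(E).$$

### A.2 Regular Variation

We use two standard results (Bingham et al., 1987, Section 1.5).

- *Karamata's theorem.* Under Assumption 3, $\sum_{i>k}\Lambda_i^q\sim k\Lambda_k^q/(aq/2-1)$ for $q>2/a$, and these tails tend to zero. In particular, $m\Lambda_m^2\to0$.
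- *Potter's bound.* If $\psi$ has growth exponent $p<p_1<\infty$, then $\psi'(y)/\psi'(x)\le C(y/x)^{p_1-1}$ for $1\le x\le y$.

**Proposition A.2.** *Almost surely, the following hold.*

*(a) We have $\sum_{i\le k}(1+h_i^4)\le Ck$ for all $k$, and $\sum_ih_i\theta_i^*$ converges.*

*(b) For all $0<s_0<s_1<\infty$ and all continuous $f$ on $[s_0,s_1]\times\mathbb R$ with $|f(s,x)|\le C(1+x^2)$,*
$$\frac1m\sum_{s_0m<i\le s_1m}f(i/m,h_i)\to\int_{s_0}^{s_1}\mathbb Ef(s,H)\,ds .$$

*(c) For every $q>2/a$, we have $\sum_i\Lambda_i^q(1+h_i^4)<\infty$ and*
$$\lim_{s_1\to\infty}\limsup_{m\to\infty}\frac1m\sum_{i>s_1m}L_i^q(1+h_i^4)=0 .$$

*Proof.* Part (a) follows from the strong law and from $\sum_i(\theta_i^*)^2<\infty$. The Glivenko–Cantelli theorem gives (b) for indicators of rectangles, and hence for bounded continuous $f$. The fourth-moment bound in (a) extends it to quadratic growth. Finally, (a) and summation by parts give
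$$\sum_{i>k}\Lambda_i^q(1+h_i^4)\le C\Big(k\Lambda_k^q+\sum_{i>k}\Lambda_i^q\Big).$$
By Karamata's theorem, the series is finite and the limit superior in (c) is at most $Cs_1^{1-aq/2}$. ∎

### A.3 Monotone Graphs

A *monotone graph* $\Gamma\subset\mathbb R^2$ is the graph of $\partial\phi$ for a closed proper convex $\phi$ on $\mathbb R$. Equivalently, $\Gamma=\{(J(x),x-J(x)):x\in\mathbb R\}$ with $J$ nondecreasing and $1$-Lipschitz.

For $L>0$ and $v\in\mathbb R$, exactly one point $(b,g)\in\Gamma$ satisfies $Lb+g/L=v$. Put $\eta_\Gamma(L,v)=Lb$. This is the proximal map of $\phi(\cdot/L)$, so it is nondecreasing and $1$-Lipschitz in $v$. In Section 3.1, $\Theta=\eta_\Gamma(s^{-a/2},H)$.

We call $\Gamma$ *odd* if $\Gamma=-\Gamma$. In that case $\phi$ is even, $\eta_\Gamma(L,v)$ lies between $0$ and $v$, and $|g|\le L|v|$.

**Proposition A.3.** *Suppose that monotone graphs $\Gamma_m$ all meet a fixed bounded set. Along a subsequence they converge to a monotone graph $\Gamma$ in the following sense. Every point of $\Gamma$ is a limit of points of $\Gamma_m$, and $\eta_{\Gamma_m}$ converges locally uniformly to the continuous function $\eta_\Gamma$. A limit of odd graphs is odd.*

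*Proof.* Apply the Arzelà–Ascoli theorem to the maps $J_m$, and let the limit define $\Gamma$. Only the claim about $\eta$ needs checking. Take a sequence of pairs converging to $(L,v)$. The corresponding points of $\Gamma_m$ are bounded, because each is coordinatewise comparable with a bounded point of $\Gamma_m$. Every limit of these points lies on $\Gamma$ and on the line $Lb+g/L=v$, and so is unique. ∎

## Appendix B. Precise Asymptotics

### B.1 Proof of Proposition 3.1

With $L=s^{-a/2}$, let
$$f(s)=\mathbb E\max_x\Big\{HLx-\tfrac12L^2x^2-\phi(x)\Big\}=\mathbb E\Big[H\Theta-\tfrac12\Theta^2-\phi(b)\Big].$$
The maximizer is unique and continuous in $s$, and $|\Theta|\le C+|H|$ locally uniformly in $s$. The envelope theorem therefore gives $sf'(s)=-\frac a2\mathbb E[H\Theta-\Theta^2]$. Hence
$$s_1f(s_1)-s_0f(s_0)=\int_{s_0}^{s_1}\mathbb E\Big[H\Theta-\tfrac12\Theta^2-\phi(b)-\tfrac a2(H\Theta-\Theta^2)\Big]ds. \tag{4}$$

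If $\phi(\bar b)=0$, then $-\frac12\bar b^2s^{-a}\le f(s)\le\frac12$. The left side of (4) is thus at least $-\frac12\bar b^2s_1^{1-a}-\frac12s_0$. Drop the term $-\phi(b)\le0$ and let $s_0\to0$ and $s_1\to\infty$. We get $D-\frac12Q-\frac a2(D-Q)\ge0$, which is the first claim.

If $\phi$ is even, then $\phi(0)=0$ and $0\le f(s)\le\mathbb E[H\Theta]$. So $f$ is bounded and integrable, and the left side of (4) tends to zero along suitable $s_0\to0$ and $s_1\to\infty$. This gives $D-\frac12Q-P=\frac a2(D-Q)$, which is the identity in (3). The rest of (3) follows from $0\le\phi(b)\le bg=H\Theta-\Theta^2$. ∎

### B.2 The Auxiliary Problem

Put
$$w(\beta)=\Lambda(\beta-\beta^*),\qquad e(\beta)=\frac{(w(\beta),\sigma)}{\sqrt{r(\beta)}}\in\mathbb R^{n+1}.$$
The vector $e(\beta)$ has unit length. The matrix $A=[X\Lambda^{-1},-z/\sigma]$ is standard Gaussian, and $X\beta-y=\sqrt{r(\beta)}\,Ae(\beta)$.

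For a deterministic compact set $T\subset\mathbb R^n$, define
$$W_T(h)=\max_{\beta\in T}\frac{\langle h,w(\beta)\rangle}{\sqrt{m\,r(\beta)}},\qquad\omega(T)=\mathbb EW_T(h), \tag{5}$$
with $\omega(\emptyset)=-\infty$. The function $W_T$ is $m^{-1/2}$-Lipschitz. By the Borel–Cantelli lemma, $W_{T_m}-\omega(T_m)\to0$ almost surely for any sequence of nonempty compact sets.

**Lemma B.1.** *Let $t>0$.*

*(a) If $\omega(T)\le1-(t+2)/\sqrt m$, then $T$ contains an interpolator with probability at most $e^{-t^2/2}$.*

*(b) If $T$ is convex and $\omega(T)\ge1+(t+2)/\sqrt m$, then $T$ contains no interpolator with probability at most $e^{-t^2/2}$.*

*Proof.* We have $|\mathsf w(e(T))-\sqrt m\,\omega(T)|\le1$. The width of the unit sphere of $\mathbb R^m$ lies in $[\sqrt m-1,\sqrt m]$.

In case (a), Proposition A.1 shows that $\min_{\beta\in T}\|Ae(\beta)\|$ has mean at least $t$. This variable vanishes if $T$ contains an interpolator.

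In case (b), Proposition A.1 applied to $A^T$ shows that $\min_{\|u\|=1}\max_{\beta\in T}\langle u,Ae(\beta)\rangle$ has mean at least $t$. If $T$ contains no interpolator, a hyperplane strictly separates $0$ from the compact convex set $XT-y$, and this variable is negative.

Both variables are $1$-Lipschitz in $A$, so concentration finishes the proof. ∎

**Lemma B.2.** *Let $K$ be compact and convex, with $W=W_K(h)>0$. Let $\tilde\beta$ be a maximizer in (5), and put*
$$\tilde w=w(\tilde\beta),\qquad\tilde r=r(\tilde\beta),\qquad\tau=\frac{\sqrt{\tilde r}}{W\sqrt m}.$$
*Then $\tau\langle h,\tilde w\rangle=\tilde r$, and $\Lambda(\tau h-\tilde w)$ is a nonzero outer normal of $K$ at $\tilde\beta$. Every $\beta\in K$ satisfies*
$$\frac{\langle h,w(\beta)\rangle}{\sqrt{m\,r(\beta)}}\le W\Big(1-\tfrac12\|e(\beta)-e(\tilde\beta)\|^2\Big). \tag{6}$$
*In particular, $\tilde\beta$ is unique.*

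*Proof.* The first identity follows from the definition of $\tau$. The function $\langle h,w\rangle-W\sqrt m\sqrt{\sigma^2+\|w\|^2}$ is maximized over $w(K)$ at $\tilde w$, where its gradient is $h-\tilde w/\tau$. Hence $\langle\tau h-\tilde w,w(\beta)-\tilde w\rangle\le0$ on $K$. The normal is nonzero because $\langle\tau h-\tilde w,\tilde w\rangle=\sigma^2$. Rearranging the inequality gives
$$\tau\langle h,w(\beta)\rangle\le\sigma^2+\langle\tilde w,w(\beta)\rangle=\sqrt{\tilde r\,r(\beta)}\,\langle e(\tilde\beta),e(\beta)\rangle,$$
which is (6). ∎

Call a deterministic sequence of compact convex sets $K_m$ *critical* if $\omega(K_m)\to1$.

**Lemma B.3** (Transfer). *Let $K_m$ be critical, and let $I\subset[\sigma^2,\infty]$ be a closed interval with finite left endpoint. Suppose that almost surely all limit points of $\tilde r$ lie in $I$. Fix $\varepsilon>0$ and put*
$$T_m=\{\beta\in K_m:\operatorname{dist}(r(\beta),I)\ge\varepsilon\}.$$
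*Then $\limsup_m\omega(T_m)<1$. Consequently, $T_m$ contains no interpolator with probability tending to one.*

*Proof.* The last coordinate of $e(\beta)$ is $\sigma/\sqrt{r(\beta)}$. So there is a deterministic $d>0$ such that, almost surely for large $m$, we have $\|e(\beta)-e(\tilde\beta)\|\ge d$ on $T_m$. By (6), $W_{T_m}\le(1-d^2/2)W_{K_m}$. Both sides concentrate, so $\limsup\omega(T_m)\le1-d^2/2$. Now apply Lemma B.1(a). ∎

**Choice of the level set.** For $\Psi\in\mathcal C_{\rm perm}$, the sets $K(t)=\{\Psi\le t\}$ are compact, because the minimizer is unique. The function $t\mapsto W_{K(t)}(h)$ is right-continuous by compactness and left-continuous by convexity of $\Psi$. Its absolute value is at most $\|h\|/\sqrt m$. Thus $\omega(K(t))$ increases continuously from $0$, at $t=\min\Psi$, towards $\mathbb E\|h\|/\sqrt m$.

Since $n/m\to\infty$, for large $m$ we can choose a level set $K_m$ with $\omega(K_m)=1+m^{-1/4}$. By Lemma B.1(b), with probability tending to one it contains an interpolator, and hence all solutions of (1). By Lemma B.3, it now suffices to locate the limit points of $\tilde r$.

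### B.3 The Limit of the Auxiliary Problem

Let $K_m$ be any critical sequence of permutation-invariant sets. Fix a realization of $(h_i)$ for which Proposition A.2 holds and $W=W_{K_m}(h)\to1$. The rest of the argument is deterministic. For $i\le n$, put
$$S_i=\frac{\theta_i^*}\tau,\quad V_i=S_i+h_i,\quad\Theta_i=\frac{\Lambda_i\tilde\beta_i}\tau,\quad b_i=\frac{\Theta_i}{L_i},\quad g_i=L_i(V_i-\Theta_i).$$
Then $\tilde\beta_i=\kappa b_i$ with $\kappa=\tau/\Lambda_m$. By Lemma B.2, the vector $(g_i)$ is a nonzero outer normal of $K_m$ at $\tilde\beta$, and
$$\frac1m\sum_ih_i(\Theta_i-S_i)=W^2,\qquad\frac1m\sum_i(\Theta_i-S_i)^2=W^2\Big(1-\frac{\sigma^2}{\tilde r}\Big). \tag{7}$$
Since $\tau\sqrt m\ge\sigma/W$, we have $\kappa\to\infty$ and
$$\frac1m\sum_{i>k}S_i^2\le C\sum_{i>k}(\theta_i^*)^2\quad(k\ge0),\qquad\sup_k\frac1m\Big|\sum_{i>k}h_iS_i\Big|\to0. \tag{8}$$

Test the normal against the point obtained by exchanging coordinates $i$ and $j$ of $\tilde\beta$. This gives $(b_i-b_j)(g_i-g_j)\ge0$. So the points $(b_i,g_i)$ lie on a monotone graph $\Gamma_m$: join them in order and add two rays of slope one.

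If $K_m$ is also invariant under sign changes, the same argument applies to the points $\pm(b_i,g_i)$, and $\Gamma_m$ can be taken odd. For any choice of $\Gamma_m$ through the points,
$$\Theta_i=\eta_{\Gamma_m}(L_i,V_i).$$

**Lemma B.4.** *Every subsequence has a further subsequence along which $1-\sigma^2/\tilde r\to\rho\in[0,1]$ and $\Gamma_m$ converges to the graph $\Gamma$ of $\partial\phi$, where $\min\phi=0$. With $D,Q$ as in (2), the following hold along it.*

*(a) We have $Q\le\rho$. There are $R,c>0$ such that, for large $m$,*
$$(b,g)\in\Gamma_m,\ |b|>R\quad\Longrightarrow\quad g\operatorname{sign}(b)\ge c. \tag{9}$$

*(b) We have $D=1$ if, for some $q>2/a$, all $i$ and all large $m$,*
$$|h_i\Theta_i|\le CL_i^q(1+h_i^4)+2S_i^2. \tag{10}$$
*This is always the case when $a>2$.*

*(c) Suppose that the $\Gamma_m$ are odd. Then $D\le1$. Moreover, $\rho=Q$ provided that*
$$g_i/(L_i\sqrt m)\to0\quad\text{for each fixed } i. \tag{11}$$
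*Condition (11) holds whenever $D>0$.*

*Proof.* By (7) and (8), $m^{-1}\sum_{m<i\le2m}(\Theta_i^2+V_i^2)$ is bounded. In this range $c\le L_i\le1$, so some point $(b_i,g_i)$ lies in a fixed bounded set. Proposition A.3 gives the subsequence and $\Gamma$.

We split the sums in (7) into the head $i\le s_0m$, the middle $s_0m<i\le s_1m$, and the tail $i>s_1m$. Limits are taken first in $m$, and then as $s_0\to0$ and $s_1\to\infty$.

**The middle.** Here $m^{-1}\sum S_i^2\to0$ by (8), and $|\Theta_i-\eta_{\Gamma_m}(L_i,h_i)|\le|S_i|$. Also $L_i-(i/m)^{-a/2}\to0$ uniformly, and $|\eta_{\Gamma_m}(L_i,h_i)|\le C+|h_i|$. Use Proposition A.3 for bounded $h_i$ and Proposition A.2(a) for the others. This gives
$$\frac1m\sum_{\rm middle}\Big(\Theta_i-S_i-\eta_\Gamma\big((i/m)^{-a/2},h_i\big)\Big)^2\to0 .$$
By Proposition A.2(b), the middle parts of the two sums in (7) converge to $\int_{s_0}^{s_1}\mathbb E[H\Theta]\,ds$ and $\int_{s_0}^{s_1}\mathbb E[\Theta^2]\,ds$.

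**Part (a).** The second limit gives $Q\le\rho\le1$. If $g\ge0$ everywhere on $\Gamma$, then $\Theta\le H$, and so $\mathbb E\Theta^2\ge1/2$ for all $s$. This contradicts $Q\le1$. Thus $\Gamma$ has a point with $g<0$, and likewise a point with $g>0$. It follows that $\phi$ attains its minimum, which we normalize to zero. Approximating these two points from $\Gamma_m$ and using monotonicity gives (9).

**Part (b).** If $|b_i|>R$, then $\Theta_i$ and $g_i/L_i$ have the same sign and add up to $V_i$. Hence (9) implies
$$|\Theta_i|\le RL_i+|V_i|\,\mathbf 1\{L_i|V_i|\ge c\}.$$
When $|S_i|\le|h_i|$, the right side is at most $CL_i(1+h_i^2)$. Otherwise it is at most $RL_i+2|S_i|$. In both cases (10) holds with $q=1$, which exceeds $2/a$ when $a>2$. In both cases we also get
$$\Theta_i^2\le CL_i^2(1+h_i^4)+8S_i^2. \tag{12}$$

Now consider the first sum in (7). Its head has absolute value at most $C\sqrt{s_0}$, by Cauchy–Schwarz and the second identity in (7). If (10) holds with $q>2/a$, its tail is negligible by (8) and Proposition A.2(c). Therefore $D=1$.

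**Part (c).** Here $\Theta_i=t_iV_i$ with $t_i\in[0,1]$. So $h_i\Theta_i\ge-S_i^2/4$. By (8), the tail of the first sum in (7) is asymptotically nonnegative, and hence $D\le1$.

Consider the second sum in (7). Its tail is negligible by (8), (12) and Proposition A.2(c) with $q=2$. Since $|\Theta_i-S_i|\le|h_i|+|S_i|$, the indices $k<i\le s_0m$ contribute at most $Cs_0+C\sum_{i>k}(\theta_i^*)^2$. For each fixed $i\le k$, we have $\Theta_i-S_i=h_i-g_i/L_i=o(\sqrt m)$ under (11). Letting $k\to\infty$ gives $\rho=Q$.

Finally, suppose that $D>0$. Then $\Gamma$ contains points $\pm(b,g)$ with $b>0$. For fixed $i$,
$$|b_i|\le|V_i|/L_i=O(\sqrt m\,\Lambda_m)\to0 .$$
By monotonicity of $\Gamma_m$, the value $g_i$ stays bounded. This proves (11). ∎

### B.4 Proof of Theorem 3.2

Let $K_m$ be the level sets chosen in Section B.2. Their levels exceed $\min\Psi$, so every nonzero outer normal is a positive multiple of a subgradient. Thus $g_i=c_m\xi_i$ with $c_m>0$ and $\xi_i\in\partial\psi(\tilde\beta_i)$. We take $\Gamma_m$ to be the odd graph of $b\mapsto c_m\partial\psi(\kappa b)$, and work along a subsequence from Lemma B.4.

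**The limit is homogeneous.** Let $(b',g')$ and $(b,g)$ be points of $\Gamma$ with $0<b'<b$. Approximate them by points of $\Gamma_m$. Since $\kappa\to\infty$, Assumption 4(1) and the monotonicity of $\psi'$ give
$$g'=g\,(b'/b)^{p-1},$$
which is read as $g'=0$ when $p=\infty$. Integrating over $b'$ yields $\phi(b)=bg/p$. This also holds at $b=0$, and for $b<0$ by symmetry. Therefore $P=(D-Q)/p$, and (3) becomes
$$D=\Big(a-1+\frac2p\Big)(D-Q). \tag{13}$$

**Case 1: $a>2-2/p$.** We show that $D=1$. If $a>2$, this is Lemma B.4(b).

Otherwise $p<\infty$. Choose $p_1>\max\{p,p_0\}$ with $2-2/p_1<a$, and set $q=p_1/(p_1-1)$. Then $2/a<q<2$. Potter's bound and Assumption 4(2) give
$$\psi'(x)/\psi'(y)\ge c\,(x/y)^{p_1-1}\qquad(0<x\le y,\ y\ge1).$$
By (9), $c_m\psi'(2\kappa R)\ge c$. Hence, if $0<|b_i|\le R$,
$$L_i|V_i|\ge|g_i|\ge c_m\psi'(\kappa|b_i|/2)\ge c|b_i|^{p_1-1},$$
and so $|\Theta_i|\le CL_i^q|V_i|^{q-1}$. If $|b_i|>R$, then $L_i|V_i|\ge c$, and so $|\Theta_i|\le|V_i|\le CL_i^q|V_i|^{q+1}$.

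These bounds give (10) when $|S_i|\le|h_i|$. When $|S_i|>|h_i|$, we have $|h_i\Theta_i|\le|h_iV_i|\le2S_i^2$. Lemma B.4(b) now gives $D=1$.

By Lemma B.4(c), $Q=\rho$. Equation (13) then says that $\tilde r\to(a-1+2/p)\sigma^2$.

**Case 2: $a\le2-2/p$.** Since $D-Q\ge0$, equation (13) gives $D\le D-Q$, so $Q=0$. It remains to prove (11), for then $\rho=0$ and $\tilde r\to\sigma^2$.

Suppose instead that $|g_i|/(L_i\sqrt m)\ge c$ for some fixed $i$ along a subsequence. Since $|g_i|/L_i\le|\theta_i^*|/\tau+|h_i|$, we get $\tau=O(m^{-1/2})$. Thus $|\tilde\beta_i|\le(|\theta_i^*|+\tau|h_i|)/\Lambda_i$ is bounded, and so is $\xi_i$. It follows that $c_m\ge c\sqrt m/\Lambda_m$. For every $j$, using (8),
$$|\xi_j|\le L_j|V_j|/c_m\le C\Lambda_j(1+|h_j|).$$

In this case $p>p_0$, so Assumption 4 gives $\psi'(x)\ge cx^{p_0-1}$ for all $x>0$. Put $q_0=p_0/(p_0-1)\in(2/a,2]$. Then $|\tilde\beta_j|\le C(\Lambda_j(1+|h_j|))^{q_0-1}$, and Proposition A.2 gives
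$$\langle h,\tilde w\rangle\le C\sum_j\Lambda_j^{q_0}(1+|h_j|)^{q_0}+|\langle h,\theta^*\rangle|=O(1).$$
This contradicts $\langle h,\tilde w\rangle=W\sqrt{m\tilde r}\to\infty$.

**The $\ell_\infty$ norm.** Here $K_m$ is a cube. We can take $\Gamma_m$ to be the subdifferential graph of the convex indicator of a symmetric interval. The limit $\phi$ is again such an indicator, so $P=0$. For $a>2$, Lemma B.4 gives $D=1$ and $Q=\rho$. By (3), $\tilde r\to(a-1)\sigma^2$.

In every case the limit does not depend on the subsequence. Lemma B.3, with $I$ a single point, completes the proof. ∎

## Appendix C. Fundamental Limits and Rates

### C.1 Proof of Theorem 3.4

**Part 1.** Take any critical sequence of permutation-invariant sets. Since $a>2$, Lemma B.4 gives $D=1$. By Proposition 3.1,
$$\rho\ge Q\ge\frac{a-2}{a-1}.$$
So all limit points of $\tilde r$ lie in $[(a-1)\sigma^2,\infty]$. Apply Lemma B.3 to the level sets of Section B.2.

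**Part 2.** If the critical sets are also invariant under sign changes, then $Q=\rho$, and (3) gives $1\le(a+1)(1-\rho)$. All limit points of $\tilde r$ then lie in
$$I=[(a-1)\sigma^2,(a+1)\sigma^2].$$
We will cover the solutions for all symmetric potentials by a small deterministic family of such sets.

*A net.* For $v\ne0$, let $O(v)$ be the convex hull of the signed permutations of $v$. It is the unit ball of a symmetric norm. Choose $\gamma=\gamma_m\to0$ so slowly that $\log^2(n/\gamma)=o(\gamma^3m)$. Let $J$ be the least integer with $(1+\gamma)^{-J}\le\gamma/n$.

Let $\mathcal V$ be the set of nonincreasing vectors with entries in $\{(1+\gamma)^{-j}:0\le j\le J\}$. Such a vector is determined by the number of entries at each level. Hence
$$\log|\mathcal V|\le(J+1)\log(n+1)=o(\gamma^2m).$$

Given $\beta\ne0$, put $u=\|\beta\|_\infty$ and round each $|\beta_i|/u$ up to the grid. Up to a permutation, this yields $v\in\mathcal V$ with
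$$|\beta_i|\le uv_i\le(1+\gamma)|\beta_i|+\gamma u/n .$$
The set $O(\beta)$ is closed under decreasing the absolute values of coordinates. It therefore contains $u$ times each coordinate vector, and hence $(u/n)(1,\dots,1)$. It follows that
$$O(\beta)\subset uO(v)\subset(1+2\gamma)O(\beta). \tag{14}$$

*The net covers all solutions.* For each $v\in\mathcal V$, choose $t_v$ with $\omega(t_vO(v))=1+\gamma$, as in Section B.2. By Lemma B.1(b) and a union bound, with probability tending to one every set $t_vO(v)$ contains an interpolator. We work on this event, and assume $y\ne0$, which holds almost surely.

Let $\hat\beta$ solve (1) for some $\Psi\in\mathcal C_{\rm sym}$. Then $\hat\beta\ne0$, and the unique minimizer of $\Psi$ is $0$. For $0<t<1$, the values of $\Psi$ on $tO(\hat\beta)$ are at most
$$t\Psi(\hat\beta)+(1-t)\Psi(0)<\Psi(\hat\beta).$$
So $tO(\hat\beta)$ contains no interpolator.

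Take $u,v$ from (14) for $\hat\beta$. The set $t_vO(v)$ contains an interpolator and lies in $(1+2\gamma)(t_v/u)O(\hat\beta)$. Hence $u\le(1+2\gamma)t_v$, and
$$\hat\beta\in K_v:=(1+2\gamma)t_vO(v).$$

*The sets $K_v$ are uniformly critical.* We have $w((1+2\gamma)\beta)=(1+2\gamma)w(\beta)+2\gamma\theta^*$. By the triangle inequality,
$$\sqrt{r((1+2\gamma)\beta)}\ge\big(1-2\gamma\|\theta^*\|/\sigma\big)\sqrt{r(\beta)} .$$
Consequently,
$$W_{K_v}\le(1+C\gamma)\max\{W_{t_vO(v)},0\}+\frac{2\gamma|\langle h,\theta^*\rangle|}{\sigma\sqrt m}.$$
Taking expectations and using the variance bound, we get $1\le\omega(K_v)\le1+o(1)$ uniformly in $v$.

*Union bound.* Let $T_v=\{\beta\in K_v:\operatorname{dist}(r(\beta),I)\ge\varepsilon\}$. For each $m$, select the $v$ that maximizes $\omega(T_v)$. The selected sets $K_v$ form a deterministic critical sequence of symmetric sets. By Lemma B.3, $\max_v\omega(T_v)\le1-c$ for large $m$. By Lemma B.1(a), the probability that some $T_v$ contains an interpolator is at most $|\mathcal V|e^{-c'm}\to0$. ∎

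### C.2 Proof of Theorem 3.6

Constants depend only on $a,\sigma,M$. Note that $\|\theta^*\|\le C$.

**The level set lies in a small cube.** Let $N=\lceil m^{1/(2-a)}\rceil\le n$. In (5), consider the point with $\beta_i=C_0\operatorname{sign}(h_i)$ for $N/2<i\le N$, and zero otherwise. For large $m$, its error is bounded by a constant independent of $C_0$. Also,
$$\mathbb E\sum_{N/2<i\le N}\Lambda_i|h_i|\ge cN^{1-a/2}\ge c\sqrt m .$$
Thus $\omega(\{\Psi_*\le N\cosh C_0\})\ge2$ for a suitable constant $C_0$.

Choose the level set $K$ of $\Psi_*$ with $\omega(K)=1+m^{-1/2}\log m$. Its level is at most $N\cosh C_0$. Hence $\|\beta\|_\infty\le U:=C\log m$ on $K$. By Lemma B.1(b), $\hat\beta\in K$ with probability tending to one.

**The auxiliary solution.** Put $k=\lceil(mU^2)^{1/a}\rceil=o(m)$. Let $\mathcal E$ be the event that $W_K\in[1/2,2]$, $|\langle h,\theta^*\rangle|\le m^{1/4}$, and
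$$\sum_{i\le k}h_i^2\le2k,\qquad\sum_{i\le m}\Lambda_i|h_i|\le Cm^{1-a/2},\qquad\sum_{i>m}\Lambda_i^2(1+h_i^2)\le Cm^{1-a}.$$
By Chebyshev's inequality, $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, Lemma B.2 gives $\mu>0$ such that
$$\Lambda_i^2\tilde\beta_i+\mu\sinh\tilde\beta_i=\Lambda_i^2\beta_i^*+\tau\Lambda_ih_i\quad\text{for all } i. \tag{15}$$

For large $m$ we have $\tau\ge\sigma/(2\sqrt m)\ge M\Lambda_m$. So (15) gives $\mu|\tilde\beta_i|\le\tau\Lambda_i(1+|h_i|)$ for $i>m$. Using $|\tilde\beta_i|\le U$ for $i\le m$, we obtain
$$\tfrac12\sigma\sqrt m\le\langle h,\tilde w\rangle\le m^{1/4}+CUm^{1-a/2}+C\frac\tau\mu m^{1-a}.$$
The first two terms on the right are $o(\sqrt m)$. Therefore $\mu\le C\tau m^{1/2-a}\le C\tau\Lambda_m$.

Now rewrite (15) as
$$\Lambda_i\tilde w_i+\mu(\sinh\tilde\beta_i-\sinh\beta_i^*)=\tau\Lambda_ih_i-\mu\sinh\beta_i^* .$$
The two terms on the left have the same sign. Hence $|\tilde w_i|\le\tau(|h_i|+C)$ for $i\le m$. We use this bound for $i\le k$, and $|\tilde w_i|\le(U+M)\Lambda_i$ for $i>k$. Since $\tau^2\le4\tilde r/m$,
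$$\tilde r-\sigma^2\le C\tilde r\,k/m+CU^2k^{1-a}.$$
As $U^2k^{-a}\le1/m$ and $k=o(m)$, it follows that $\tilde r-\sigma^2\le Ck/m$.

**Transfer.** For every $\beta$,
$$\|e(\beta)-e(\beta^*)\|^2=2-2\sigma/\sqrt{r(\beta)}. \tag{16}$$
Thus $\|e(\tilde\beta)-e(\beta^*)\|\le d:=C\sqrt{k/m}$ on $\mathcal E$. Let
$$T=\{\beta\in K:\|e(\beta)-e(\beta^*)\|\ge2d\},$$
which we may assume is nonempty. By (6), $W_T\le W_K-d^2/4$ on $\mathcal E$.

Each of $W_T$ and $W_K$ is within $2/\sqrt m$ of its mean with probability at least $3/4$. For large $m$, both are so at some point of $\mathcal E$. Hence
$$\omega(T)\le1+\frac{\log m+4}{\sqrt m}-\frac{d^2}4 .$$
Since $a<2$, we have $d^2\ge cm^{1/a-1}\gg m^{-1/2}\log m$. By Lemma B.1(a), $T$ contains no interpolator with probability tending to one.

Therefore, with probability tending to one, $\hat\beta\in K\setminus T$. By (16),
$$r(\hat\beta)-\sigma^2\le Ck/m\le C(\log m)^{2/a}m^{-(a-1)/a}.\qquad∎$$
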